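# Compensating Any Number of Inseparable Faults without Excitation: Design and Dimension-Free Performance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems in which $m$ additive and multiplicative faults act through the same channel and vary arbitrarily in time. We propose a causal filter, the median of randomly perturbed total-variation regressions, that predicts their joint effect without any excitation. For a directly measured scalar channel and regressors of Euclidean norm at most one, its cumulative absolute error is at most $14$ times the sum of the total variations of the faults and the $\ell_1$-norm of the noise. The constant depends on neither the number nor the size of the faults, whereas convex body chasing gives $m+1$. For a dynamic channel, a bound independent of $m$ holds if the channel has full column rank on the unit circle, and no finite bound holds otherwise. We then close the loop for Lipschitz plants with measured state that can be uniformly stabilized when the fault is known and frozen. The cumulative regulation error is linear in the fault variation: for arbitrary variation if the regressors are bounded, and below a drift margin independent of $m$ if they grow linearly. Finally, the best constant for filters that commit to a fault estimate before seeing the regressor is of exact order $\log m$, and for linear filters it is at least of order $\sqrt m$.

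## 1. Introduction

Model-based diagnosis turns measured signals into residuals that are decoupled from unknown states and disturbances [2]. Faults with independent signatures can then be estimated by linear filters [3]. A bias and a loss of effectiveness in one actuator do not have independent signatures. Van der Ploeg, Alirezaei, van de Wouw and Mohajerin Esfahani [1] call such faults *dynamically inseparable* and separate them by regression on a known signal. Their error bounds are inversely proportional to the recent standard deviation of that signal. Input design for multiplicative faults is studied in [4].

The first open direction in [1] is to use such a filter in closed loop, with stability and performance guarantees. The obstacle is that good regulation removes the excitation on which the bounds rely. A compensator, however, needs only the joint effect of the faults at the next step. We ask how well this effect can be predicted without excitation.

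Two answers are available. Gradient laws bound the cumulative *squared* prediction error by the parameter variation, with constants depending on the size of the parameter set [5, 6]. For a drift of $\delta$ per step, this guarantees a mean error of order $\sqrt\delta$. Convex body chasing [8, 9] improves the order to $\delta$, but pays for the dimension: Sellke's Theorem 1.1 in [8] yields the factor $m+1$, or $O(\sqrt{m\log N})$ over $N$ steps. Chasing was brought to adaptive control in [10, 11], and the number of parameters multiplies the variation in the exponent of the stability bound in [11]. Absolute-error bounds for fixed parameters go back to [7].

**Problem statement.** *Let $g_k$ be the joint effect at time $k$ of $m$ inseparable faults $f_k\in\mathbb R^m$. Design a causal prediction $\widehat g_k$ such that*

$$\sum_{k<N}|g_k-\widehat g_k|\le \mathcal C\,\big(\text{total variation of the faults}+\text{cumulative noise}\big),\tag{1}$$

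*where $\mathcal C$ is independent of the excitation, the horizon, the size of the faults and their number. Design a controller whose regulation error is likewise linear in the variation.*

**Our contributions:**

(i) For regressors of norm at most one and a directly measured scalar channel, we predict the residual with constant $14$ (Theorem 3.3). For dynamic channels, we show that (1) is achievable exactly when the channel has full column rank on the unit circle (Theorem 3.4). Non-minimum-phase zeros are allowed.

(ii) We close the loop for Lipschitz plants with measured state, assuming that frozen, known faults can be handled uniformly (Theorem 3.6). The faults need not enter through the control channel. Linearly growing regressors require a small average drift, and bounded regressors do not.

(iii) We show that the usual architectures cannot solve the problem. Linear filters lose a factor of order at least $\sqrt m$. Filters that first estimate the faults and then use the estimate lose a factor of exact order $\log m$ (Theorem 3.7).

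To our knowledge, no bound of the form (1) with a constant independent of $m$ has been published.

The design uses several known ideas. Total-variation regression for changing models appears in [12], and random linear perturbations in [13]. Our potential function is the averaged conjugate work function of Sellke [8]. The product cosine-squared density was used for dimension-free rounding in [14]. It was recently used for vector balancing by Guo, Fang and Lu [15], following Smirnov and Vershynin; see also [16] for the square-root translation estimate. The new ingredients are a tail bound for the perturbed regression, its use through medians, and a fixed-point construction that carries it into closed loop.

Section 2 describes the model and the approach. Section 3 states the results, and Section 4 proves them. Section 5 applies them to the steering faults of [1].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\mathfrak q$ for the forward shift. Faults vanish before time $0$, and

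$$\mathrm{TV}_N(f):=\sum_{k=0}^{N-1}\|f_k-f_{k-1}\|_1$$

is the sum of their individual total variations, including their onset. A *median* of a random variable $X$ is any $c$ with $\mathbb P[X\ge c]\ge\frac12$ and $\mathbb P[X\le c]\ge\frac12$. The smallest one is $\operatorname{med}X$. It is monotone in $X$ and commutes with adding constants, so

$$|\operatorname{med}X-\operatorname{med}Y|\le\operatorname{ess\,sup}|X-Y|.\tag{2}$$

## 2. Problem Description and Outline of the Approach

### 2.1. Model description

Consider the model of [1], with any number of faults and with noise $w$:

$$H(\mathfrak q)[x]+L(\mathfrak q)[z]+F(\mathfrak q)[E(z)f]=w.$$

Here $x$ is unknown, $z$ is measured, and $H,L,F$ are polynomial matrices. The regressor $E_k:=E(z_k)$ has $m$ columns, and $g_k:=E_kf_k$ is the *aggregated fault*. The two-fault model of [1] has $E_k=[1,\ e_k]$. The faults take values in a known closed convex set $\mathcal F\ni0$. Unless stated otherwise, $\mathcal F$ may be all of $\mathbb R^m$.

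Multiplying by a polynomial basis of the left null space of $H$ eliminates $x$ [2]. After a delay and a scaling, the resulting residual has the form

$$r_k=\sum_{i=0}^dT_i\,g_{k-i}+\nu_k,\qquad \sum_{i=0}^d\|T_i\|\le1,\tag{3}$$

where $\nu$ is the filtered noise. At time $k$, a causal filter knows $E_0,\dots,E_k$ and $r_0,\dots,r_{k-1}$. The *direct channel* is the scalar special case

$$r_k=\phi_k^\top f_k+\nu_k,\qquad |\phi_k|\le1.\tag{4}$$

In this case the bound on $\phi_k$ can always be enforced by rescaling each equation, and errors are then measured after that rescaling. We make no further assumption on the regressors. They may be constant, adversarial, or generated by feedback.

### 2.2. Current approach and open challenges

Suppose the faults are compensated in closed loop and the command is constant. Once the estimates settle, so does the input, and the regression matrix of [1] becomes singular. The faults can then drift unobserved until the command changes. An error at that moment is unavoidable, and (1) asks that it be charged to the drift that caused it.

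Chasing algorithms do this by maintaining one estimate and bounding its entire movement. This is where the factor $m$ arises. Prediction needs accuracy only in the direction of the current regressor.

### 2.3. Outline of the proposed approach

We keep the residual generator and the dynamic pre-filter of [1] and replace the regression block. The new block fits a whole fault trajectory, with a random linear reward on its endpoint. This gives a distribution of fault estimates, and we output the median of their predictions.

If that median is wrong by $t$, then half of the perturbations are wrong by at least $t$ on the same side. Our perturbation density lets us translate this half by a constant distance, in any direction, and retain a constant mass. On the translated set, the optimal value of the regression drops by a constant multiple of $t$. The sum of all expected drops is bounded by the variation of the true faults and the noise.

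## 3. Filter and Controller Design: Main Results

### 3.1. Fault isolation: perturbed regression

Let $Q=(-1,1)^m$, and let $\eta$ be a random vector with density

$$\rho(\eta)=\mathbf 1_Q(\eta)\prod_{i=1}^m\cos^2(\pi\eta_i/2).$$

**Definition 3.1 (Perturbed regression).** Given data $(\Phi_i,r_i)_{i\ge0}$, where the matrices $\Phi_i$ have $m$ columns and $\|\Phi_i\|\le1$, set $\theta_{-1}=0$ and

$$h_k(\eta):=\max_{\theta_0,\dots,\theta_k\in\mathcal F}\Big\{\eta^\top\theta_k-\sum_{i=0}^{k}\|\theta_i-\theta_{i-1}\|_1-\sum_{i=0}^{k-1}|r_i-\Phi_i\theta_i|\Big\}.\tag{5}$$

Let $Z_k=Z_k(\eta)$ be the endpoint $\theta_k$ of a maximizer.

Section 4.1 shows that $Z_k$ is well defined almost surely. Probabilities refer only to $\eta$, so a median of $\psi^\top Z_k$ is a deterministic function of $\psi$ and the past data. Define

$$D_k:=\mathbb E[h_k-h_{k+1}],\qquad D_{j,k}:=\begin{cases}D_k+\dots+D_j,&j\ge k,\\ D_j+\dots+D_{k-1},&j<k.\end{cases}$$

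**Proposition 3.2 (Regression bounds).** *For every data sequence as in Definition 3.1, $D_k\ge0$ and the following hold.*

*(a) For every signal $f$ with values in $\mathcal F$,*

$$\sum_{k<N}D_k\le\mathrm{TV}_N(f)+\sum_{k<N}|r_k-\Phi_kf_k|.\tag{6}$$

*If $\mathcal F$ has finite $\ell_1$-diameter $\Delta$, then for $0\le a<c$,*

$$\sum_{a\le k<c}D_k\le2\Delta+\sum_{a<k<c}\|f_k-f_{k-1}\|_1+\sum_{a\le k<c}|r_k-\Phi_kf_k|.\tag{7}$$

*(b) For all times $j,k$, unit vectors $\xi$ and $t>0$,*

$$\mathbb P\big[\xi^\top(\Phi_jZ_k-r_j)\ge t\big]\le\Big(\frac{3\pi D_{j,k}}{2t}\Big)^{2/3}.\tag{8}$$

*(c) Let $\psi=\sum_j\Phi_j^\top c_j$ be a finite sum, and let $\lambda_j>0$ satisfy $\sum_j\lambda_j\le1$. Every median $\widehat y$ of $\psi^\top Z_k$ satisfies*

$$\Big|\widehat y-\sum_jc_j^\top r_j\Big|\le14\sum_j\lambda_j^{-3/2}|c_j|\,D_{j,k}.\tag{9}$$

The times $j$ in (9) may lie in the future, and the filter does not need to know the coefficients $c_j$. Using the single time $j=k$ gives our first main result.

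**Theorem 3.3 (Performance bound: (I) direct channel).** *Let $|\phi_k|\le1$ and $r_k\in\mathbb R$ be arbitrary. Apply Definition 3.1 with $\Phi_k=\phi_k^\top$, and let $\widehat r_k$ be any median of $\phi_k^\top Z_k$. For every $N$ and every signal $f$ with values in $\mathcal F$,*

$$\sum_{k<N}|r_k-\widehat r_k|\le14\Big(\mathrm{TV}_N(f)+\sum_{k<N}|r_k-\phi_k^\top f_k|\Big).\tag{10}$$

For the model (4), this gives (1) with $\mathcal C=15$. The filter has no horizon, forgetting factor or drift rate to tune. Abrupt faults, incipient faults and outliers are covered by the same inequality.

### 3.2. Pre-filter: dynamic channels

Write $T(\zeta)=\sum_iT_i\zeta^i$ and set $E_k=0$ for $k<0$. As in [1], we pass the regressor through the channel:

$$\Phi_k:=\sum_{i=0}^dT_iE_{k-i}.$$

Let $\widehat g_k$ be the vector of medians of the components of $E_kZ_k$.

**Theorem 3.4 (Performance bound: (II) dynamic channel).** *Consider (3) with $\|E_k\|\le1$.*

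*(a) Suppose $T(\zeta)$ has full column rank whenever $|\zeta|=1$. Let $\sum_{l\in\mathbb Z}S_l\zeta^{-l}$ be the Fourier expansion of $(T^*T)^{-1}T^*$ on the unit circle. Then*

$$\sum_{k<N}\|g_k-\widehat g_k\|_\infty\le\mathcal C_T\Big(\mathrm{TV}_N(f)+\sum_{k<N}|\nu_k|\Big),\tag{11}$$

*where $\mathcal C_T=74(d+1)\sum_l(1+|l|)^4\|S_l\|$ is finite and depends only on $T$.*

*(b) If the rank condition fails, no filter satisfies (11) with a finite constant for all regressors, faults and noise, even when $m=1$ and $\mathcal F=\mathbb R$.*

The stable inverse of a non-minimum-phase channel is not causal. It appears in the analysis only, and the filter never uses it.

### 3.3. Fault tolerance: closing the loop

We now allow the faults to enter anywhere in a nonlinear plant with measured state:

$$x_{k+1}=P(x_k,u_k,f_k)+w_k,\qquad P(x,u,\theta):=a(x,u)+E(x,u)\theta.\tag{12}$$

Fix $b\ge0$ and $\kappa\in\{0,1\}$, not both zero, and put $\sigma(x,u):=b+\kappa(|x|+|u|)$. The case $\kappa=0$ describes bounded regressors, and $\kappa=1$ describes linear growth.

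**Assumption 3.5 (Frozen faults are tolerable).** The set $\mathcal F\ni0$ is compact and convex, with $\ell_1$-diameter $\Delta$. The maps $a$ and $E$ are continuous. There are $\beta\ge1$ and an integer $\ell\ge1$ with the following properties for all $\theta\in\mathcal F$.

1. We have $\|E(x,u)\|\le\beta\sigma(x,u)$ and $|P(x,u,\theta)|\le\beta(b+|x|+|u|)$. The map $P(\cdot,u,\theta)$ is $\beta$-Lipschitz.
2. For each $x$ there is an input sequence $U(x,\theta)=(u_0,\dots,u_{\ell-1})$, continuous in $\theta$, with $|u_j|\le\beta(b+|x|)$. Under this input, the noise-free plant with constant fault $\theta$ and initial state $x$ satisfies $|x_j|\le\beta|x|$ for $j\le\ell$, and $|x_\ell|\le|x|/2$.

For example, the assumption holds with $\kappa=1$ for linear plants whose matrices are affine in $\theta\in\mathcal F$ and which admit a continuous family of uniformly exponentially stabilizing gains.

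Let $\mu_k\ge0$ satisfy $|w_k|\le\mu_k\sigma(x_k,u_k)$, and put $v_k:=\|f_k-f_{k-1}\|_1+\mu_k$.

**Theorem 3.6 (Performance bound: (III) closed loop).** *Under Assumption 3.5 there is a causal controller, with no knowledge of $f$ or $w$, for which*

$$\sum_{k<N}|x_k|\le\mathcal C\Big(|x_0|+b\sum_{k<N}v_k\Big)\qquad\text{for all }N\tag{13}$$

*in each of the following cases.*

*(a) If $\kappa=0$, then (13) holds for all faults in $\mathcal F$ and all disturbances, with $\mathcal C=\mathcal C(\beta,\ell)$.*

*(b) If $\kappa=1$, there is $\delta^*=\delta^*(\beta,\ell)>0$ with the following property. Suppose $\mu_k\le1$ and $\sum_{k\in I}v_k\le c_0+\delta^*|I|$ for every time interval $I$. Then the state is bounded and (13) holds with $\mathcal C=\mathcal C(\beta,\ell,\Delta,c_0)$. If $b=0$, the state decays exponentially.*

The constants have no other dependence on the numbers of faults, states or inputs. Some drift restriction is necessary in (b): for $x_{k+1}=f_kx_k+u_k$, a choice of $f_k=\pm2$ at least doubles $|x_k|$ at every step.

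Stability under small average drift is classical [5]. The gain in (b) is that a margin independent of $m$ comes together with an error linear in the drift.

### 3.4. Limits of other architectures

Consider (4) without noise and with $\mathcal F=\mathbb R^m$. The *gain* of a deterministic causal filter is the least $\Gamma$ such that $\sum_{k<N}|r_k-\widehat r_k|\le\Gamma\,\mathrm{TV}_N(f)$ always holds.

Call a filter *linear* if $\widehat r_k$ is linear in the past residuals, with coefficients depending only on the regressors. Windowed least squares and Kalman filters are of this kind. Call it *separated* if $\widehat r_k=\phi_k^\top\widehat f_k$, where $\widehat f_k$ depends only on the data before time $k$.

**Theorem 3.7 (Optimality).**

*(a) The optimal gain lies in $[1,14]$. If increments of $f$ are measured in the Euclidean norm, it lies in $[\sqrt m,14\sqrt m]$.*

*(b) Every linear filter has gain at least $\sqrt{m/2}$.*

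*(c) The optimal gain of separated filters lies between $\frac12\ln\frac{m+1}2$ and $44\ln(8m+4)$.*

*(d) For $p>1$, no filter bounds the $\ell_p$-norm of the prediction error by a constant times the $\ell_p$-norm of the fault increments, even for the two faults of [1].*

**Remark 3.8 (Computational complexity).** For the direct channel and polyhedral $\mathcal F$, one sample of $Z_k$ is one linear program of size $O(km)$, plus the constraints describing $\mathcal F$.

The exact median is not needed. Take the median of $s_k$ fresh samples, where $s_k$ is odd and $s_k\ge8\ln(4(k+1)^2/\varepsilon)$. By Hoeffding's inequality, except with probability $2e^{-s_k/8}$, the law of $\phi_k^\top Z_k$ has mass at least $\frac14$ on each closed side of this sample median. Then (8) bounds the error by $12\pi D_k$. So (10) holds for all $N$ with constant $38$, with probability at least $1-\varepsilon$. The number of samples is independent of $m$.

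The programs grow with time. Restarting the exact filter every $n$ steps bounds their size and adds at most $14\sup_k\|f_k\|_1$ to (10) per restart. The general controller of Theorem 3.6 solves a fixed-point problem, for which we claim no efficient algorithm. Section 5 gives an explicit controller for actuator faults.

## 4. Technical Preliminaries and Proofs of Main Results

### 4.1. Proof of the regression bounds

For $\eta\in Q$, the objective in (5) is at most

$$-(1-\|\eta\|_\infty)\sum_i\|\theta_i-\theta_{i-1}\|_1 .$$

Hence the maximum is attained, $h_0=0$, and $-\sum_{i<k}|r_i|\le h_k\le0$. The function $h_k$ is convex, being a maximum of affine functions, and every optimal endpoint is a subgradient. Therefore $Z_k=\nabla h_k$ almost everywhere. Below, $Z_k$ is evaluated only at points of differentiability.

**Lemma 4.1 (One measurement).** *If $|\xi|\le1$ and both $\eta$ and $\eta+\Phi_j^\top\xi$ lie in $Q$, then*

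$$h_{j+1}(\eta+\Phi_j^\top\xi)\le h_j(\eta)+\xi^\top r_j.$$

*In particular, $h_{j+1}\le h_j$ on $Q$.*

*Proof.* Put $\eta'=\eta+\Phi_j^\top\xi$. Since $\|\eta'\|_\infty\le1$,

$$\eta'^\top\theta_{j+1}-\|\theta_{j+1}-\theta_j\|_1\le\eta'^\top\theta_j\le\eta^\top\theta_j+\xi^\top r_j+|r_j-\Phi_j\theta_j|.$$

Insert this in (5) and maximize. Taking $\xi=0$ gives the last claim. ∎

**Lemma 4.2 (Translations).** *Let $A\subset Q$ be measurable, let $\psi\in\mathbb R^m$, and put $A'=A\cap(Q-\psi)$. Both $\mathbb P[A']$ and $\mathbb P[A'+\psi]$ are at least*

$$\Big(\sqrt{\mathbb P[A]}-\tfrac\pi2|\psi|\Big)_+^2.$$

*Proof.* The function $\chi=\sqrt\rho$ is Lipschitz on $\mathbb R^m$. Its partial derivatives are orthogonal in $L^2$ by parity, and each has norm $\pi/2$. Integrating along the segment from $0$ to $\psi$ gives

$$\|\chi(\cdot+\psi)-\chi\|_{L^2}\le\tfrac\pi2|\psi|.$$

Since $\sqrt{\mathbb P[A'+\psi]}=\|\mathbf 1_A\chi(\cdot+\psi)\|_{L^2}$, the triangle inequality proves the claim for $A'+\psi$.

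On $A\setminus A'$ the translate $\chi(\cdot+\psi)$ vanishes, so $\sqrt{\mathbb P[A\setminus A']}\le\frac\pi2|\psi|$. The claim for $A'$ follows from $\sqrt{\mathbb P[A]}\le\sqrt{\mathbb P[A']}+\sqrt{\mathbb P[A\setminus A']}$. ∎

*Proof of Proposition 3.2.* Lemma 4.1 gives $D_k\ge0$.

(a) The sum in (6) equals $-\mathbb Eh_N$. Use the trajectory $(f_0,\dots,f_{N-1},f_{N-1})$ in (5), and note that $\mathbb E\eta=0$. This proves (6).

For (7), take a maximizer $(\theta_0,\dots,\theta_a)$ for $h_a(\eta)$. Use

$$(\theta_0,\dots,\theta_{a-1},f_a,\dots,f_{c-1},f_{c-1})$$

as a candidate for $h_c(\eta)$. Replacing $\theta_a$ by $f_a$ increases the variation by at most $\Delta$. The endpoint reward changes by $\eta^\top(f_{c-1}-\theta_a)\ge-\Delta$. The remaining added costs are the two sums in (7). Taking expectations proves (7).

(b) Put $\psi=\Phi_j^\top\xi$, so that $|\psi|\le1$. Let $s\in[0,1]$, and suppose that $\eta$ and $\eta+s\psi$ lie in $Q$. The subgradient inequality and Lemma 4.1 give

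$$s\psi^\top Z_k(\eta)\le h_k(\eta+s\psi)-h_k(\eta),\qquad -s\xi^\top r_j\le h_j(\eta)-h_{j+1}(\eta+s\psi).$$

Adding them yields

$$s\,\xi^\top(\Phi_jZ_k(\eta)-r_j)\le(h_k-h_{j+1})(\eta+s\psi)+(h_j-h_k)(\eta).\tag{14}$$

Let $A$ be the event in (8), let $p=\mathbb P[A]$, and put $A'=A\cap(Q-s\psi)$.

- If $j\ge k$, the last term in (14) is nonpositive. Then $W:=h_k-h_{j+1}$ is at least $st$ on $A'+s\psi$.
- If $j<k$, the first term on the right is nonpositive. Then $W:=h_j-h_k$ is at least $st$ on $A'$.

In both cases $W\ge0$ on $Q$ and $\mathbb EW=D_{j,k}$. Since $2\sqrt p/\pi<1$, Lemma 4.2 gives

$$D_{j,k}\ge t\int_0^1\mathbb P[W\ge st]\,ds\ge t\int_0^{2\sqrt p/\pi}\Big(\sqrt p-\frac{\pi s}2\Big)^2ds=\frac{2t}{3\pi}\,p^{3/2}.$$

This is (8).

(c) Discard the terms with $c_j=0$, and put $t_j=14\lambda_j^{-3/2}|c_j|D_{j,k}$. By (8),

$$\mathbb P\big[c_j^\top(\Phi_jZ_k-r_j)>t_j\big]\le(3\pi/28)^{2/3}\lambda_j.$$

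If $D_{j,k}=0$, this follows by letting $t\downarrow0$ in (8). Since $(3\pi/28)^{2/3}<\frac12$, the probability that $\psi^\top Z_k$ exceeds $\sum_jc_j^\top r_j+\sum_jt_j$ is less than $\frac12$. No median can therefore exceed this number. Replacing each $c_j$ by $-c_j$ gives the lower bound. ∎

### 4.2. Proofs of the filtering theorems

*Proof of Theorem 3.3.* Apply (9) with the single term $j=k$ and $c_k=\lambda_k=1$. It gives $|r_k-\widehat r_k|\le14D_k$. Sum over $k$ and use (6). ∎

*Proof of Theorem 3.4.* (a) Fix $N$. By causality, we may redefine $E_k=0$, $\nu_k=0$ and $f_k=f_{N-1}$ for $k\ge N$ without changing either side of (11). Set all signals to zero at negative times. Then only finitely many pairs $(\Phi_k,r_k)$ are nonzero.

Write $J=\mathrm{TV}_N(f)+\sum_{k<N}|\nu_k|$. We have $\|\Phi_k\|\le1$ and

$$r_k-\Phi_kf_k=\nu_k+\sum_iT_iE_{k-i}(f_{k-i}-f_k).$$

The norms of the last term sum to at most $d\,\mathrm{TV}_N(f)$. Hence (6) gives $\sum_{k\ge0}D_k\le(d+1)J$.

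The left inverse $(T^*T)^{-1}T^*$ is the restriction of a real rational matrix with no pole on the unit circle. Its coefficients $S_l$ are therefore real and decay exponentially. The left-inverse identity gives

$$E_k=\sum_lS_l\Phi_{k+l},\qquad g_k=\sum_lS_l(r_{k+l}-\nu_{k+l}).$$

Apply (9) to each row of the first identity, with $\lambda_{k+l}=\frac13(1+|l|)^{-2}$. These weights sum to less than one, and $14\cdot3^{3/2}<73$. Thus

$$\|g_k-\widehat g_k\|_\infty\le\sum_{l\ge-k}\|S_l\|\Big(73(1+|l|)^3D_{k+l,k}+|\nu_{k+l}|\Big).$$

For fixed $l$, each $D_i$ occurs in $D_{k+l,k}$ for at most $|l|+1$ values of $k$. Summing over $k$ proves (11).

(b) Let $T(\zeta)v=0$, where $|\zeta|=1$ and $v$ is a complex unit vector. Choose its phase so that $\operatorname{Re}v\ne0$. For $k\ge0$, take $E_k=\operatorname{Re}(\zeta^{-k}v)$ and a constant fault $f_k=\pm1$.

The noise-free residual vanishes for $k\ge d$. A noise supported on $k<d$ therefore makes $r\equiv0$ for either sign, and the right side of (11) stays bounded. The two aggregated faults are $\pm E_k$, and $\sum_k\|E_k\|_\infty=\infty$ because $\zeta^{-k}$ returns arbitrarily close to $1$ infinitely often. Every filter has infinite cumulative error for one of the signs. ∎

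### 4.3. Proof of the closed-loop theorem

*Proof of Theorem 3.6.* The controller works in blocks of $\ell$ steps. Each block supplies one data pair to Definition 3.1.

**Step 1: the data of a block.** Consider block $i$, with initial state $\bar x=x_{i\ell}$, and index its times by $j=0,\dots,\ell$. Put

$$n=b+\kappa|\bar x|,\qquad M=\beta(4\beta)^\ell n,\qquad\omega=\frac1{10\beta}.$$

If $n=0$, then $b=0$ and $\bar x=0$, and the zero input keeps the state at zero forever. Assume $n>0$.

Under any input $U(\bar x,\theta)$, the actual trajectory and every frozen-fault trajectory satisfy

$$\beta\sigma(x_j,u_j)\le M\qquad(j<\ell).\tag{15}$$

For $\kappa=0$ this is immediate. For $\kappa=1$, write $\sigma_j=\sigma(x_j,u_j)$. Then $\sigma_0\le(1+\beta)n$ and, since $\mu_k\le1$, $\sigma_{j+1}\le(1+\beta)(\sigma_j+n)$. Induction gives $\sigma_j\le(4\beta)^{j+1}n$.

To a trajectory we associate the stacked data

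$$\Phi=\Big(\frac{\omega^{j+1}}M E(x_j,u_j)\Big)_{j<\ell},\qquad r=\Big(\frac{\omega^{j+1}}M\big(x_{j+1}-a(x_j,u_j)\big)\Big)_{j<\ell}.$$

By (15), $\|\Phi\|\le1$. Let $\Phi^\theta$ be this matrix for the noise-free trajectory with constant fault $\theta$ and input $U(\bar x,\theta)$. It is continuous in $\theta$.

**Step 2: the controller.** Let $Z_i$ be computed from the preceding blocks. Define

$$R(\Psi,\theta):=\max_{|\xi|=1}\big|\operatorname{med}\,\xi^\top\Psi(Z_i-\theta)\big|.$$

This function is convex in $\theta$. It is jointly continuous by (2) and the compactness of $\mathcal F$. Moreover,

$$|\Psi(\theta-\theta')|\le R(\Psi,\theta)+R(\Psi,\theta'),\tag{16}$$

$$R(\Psi,\theta)\le R(\Psi',\theta)+\max_{\theta'\in\mathcal F}|(\Psi-\Psi')(\theta'-\theta)|.\tag{17}$$

Indeed, (16) follows by subtracting the two medians for each $\xi$, and (17) follows from (2).

Kakutani's theorem states that a set-valued self-map of a nonempty compact convex subset of $\mathbb R^m$, with closed graph and nonempty convex values, has a fixed point. It applies to

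$$\theta\mapsto\operatorname*{argmin}_{\theta'\in\mathcal F}R(\Phi^\theta,\theta').$$

The controller selects a fixed point $\widehat\theta$ and applies $U(\bar x,\widehat\theta)$. At the end of the block, it records the pair $(\Phi,r)$ of the actual trajectory as the $i$-th data pair. In words, it uses a model that best matches the medians along the trajectory planned with that same model.

**Step 3: deviation from the plan.** Let $\widehat x_j$ be the planned states and $\widehat\Phi=\Phi^{\widehat\theta}$. Put

$$\bar f=f_{i\ell},\qquad \nu_i=r-\Phi\bar f,\qquad\gamma_i=D_i+|\nu_i|,\qquad\epsilon=\Big(\frac{\omega^j}M(x_j-\widehat x_j)\Big)_{j=1}^\ell.$$

The two trajectories have the same initial state and inputs, and

$$x_{j+1}-\widehat x_{j+1}=\big[P(x_j,u_j,\bar f)-P(\widehat x_j,u_j,\bar f)\big]+E(\widehat x_j,u_j)(\bar f-\widehat\theta)+\big[x_{j+1}-P(x_j,u_j,\bar f)\big].$$

Stacking these equations gives

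$$|\epsilon|\le\beta\omega|\epsilon|+|\widehat\Phi(\bar f-\widehat\theta)|+|\nu_i|.\tag{18}$$

For $\theta,\theta'\in\mathcal F$, the map $x\mapsto E(x,u)(\theta-\theta')$ is $2\beta$-Lipschitz. Hence $|(\Phi-\widehat\Phi)(\theta-\theta')|\le2\beta\omega|\epsilon|$. Also, (9) with a single term gives $R(\Phi,\bar f)\le14D_i+|\nu_i|$. Using (16), the choice of $\widehat\theta$, and then (17), we obtain

$$|\widehat\Phi(\bar f-\widehat\theta)|\le2R(\widehat\Phi,\bar f)\le28D_i+2|\nu_i|+4\beta\omega|\epsilon|.$$

Since $5\beta\omega=\frac12$, substitution in (18) yields $|\epsilon|\le56\gamma_i$. With $C_1:=56\beta(40\beta^2)^\ell$, this means $|x_j-\widehat x_j|\le C_1n\gamma_i$ for $j\le\ell$.

Return to absolute time and write $X_i=|x_{i\ell}|$. Assumption 3.5 now gives

$$X_{i+1}\le\tfrac12X_i+C_1(b+\kappa X_i)\gamma_i,\qquad |x_{i\ell+j}|\le\beta X_i+C_1(b+\kappa X_i)\gamma_i.\tag{19}$$

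**Step 4: summation.** By (15) and $\sum_j\omega^{j+1}\le1$, the norm $|\nu_i|$ is at most the sum of $v_k$ over block $i$. Apply (6) and (7) to the signal $(f_{i\ell})_{i\ge0}$. This gives

$$\sum_{i<c}\gamma_i\le3\sum_{k<c\ell}v_k,\qquad\sum_{a\le i<c}\gamma_i\le2\Delta+3\sum_{a\ell\le k<c\ell}v_k.\tag{20}$$

It suffices to prove (13) when $\ell$ divides $N$. Otherwise, complete the last block with a frozen fault and zero disturbance.

If $\kappa=0$, (19) gives $\sum_{i<c}X_i\le2X_0+2C_1b\sum_{i<c}\gamma_i$. The second inequality in (19) and the first in (20) then prove (a).

If $\kappa=1$, set $\delta^*=1/(18C_1\ell)$ and $\Lambda=\exp(2C_1(2\Delta+3c_0))$. By (20),

$$\prod_{a\le i<c}\big(\tfrac12+C_1\gamma_i\big)\le2^{-(c-a)}\exp\Big(2C_1\sum_{a\le i<c}\gamma_i\Big)\le\Lambda\Big(\frac{e^{1/3}}2\Big)^{c-a}.$$

Since $e^{1/3}/2<0.7$, iterating (19) gives

$$X_i\le\Lambda\Big(0.7^{\,i}X_0+C_1b\sum_{l<i}0.7^{\,i-1-l}\gamma_l\Big).$$

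Moreover, (20) gives $\gamma_l\le2\Delta+3c_0+1$ for every $l$. Together with (19), this proves boundedness, and exponential decay when $b=0$. Summing the last display over $i$ and using (19) and (20) proves (13). ∎

### 4.4. Proof of optimality

*Proof of Theorem 3.7.* Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors.

(a) The upper bounds follow from Theorem 3.3 and $\|\cdot\|_1\le\sqrt m\,|\cdot|$. For the lower bounds, present the coordinate vectors in turn. Choose a constant $f\in\{\pm1\}^m$, each coordinate having sign opposite to its prediction. The error is at least $m$, while $\|f\|_1=m$ and $|f|=\sqrt m$.

(b) Let $m'\in(m/2,m]$ be a power of two. On the first $m'$ coordinates, present the rows $\phi_k$ of an orthogonal Hadamard matrix, whose entries are $\pm1/\sqrt{m'}$.

For constant $f$, the error of a linear filter at time $k$ is $\psi_k^\top f$, where $\psi_k=\phi_k-\sum_{i<k}c_{k,i}\phi_i$. Orthogonality gives $\psi_k^\top\phi_k=1$, so $\|\psi_k\|_1\ge\sqrt{m'}$. Averaging over $f=\mathbf e_1,\dots,\mathbf e_{m'}$ shows that one of these faults causes total error at least $\sqrt{m'}$.

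(c) *Lower bound.* Maintain a set $I$, initially $\{1,\dots,m\}$, such that each constant fault $\mathbf e_i$ with $i\in I$ is consistent with the data. While $|I|\ge2$, proceed as follows.

- If $\sum_{i\in I}\widehat f_{k,i}<\frac12$, present $\phi_k=|I|^{-1/2}\sum_{i\in I}\mathbf e_i$ and $r_k=|I|^{-1/2}$. The error is at least $1/(2\sqrt m)$, and $I$ is unchanged.
- Otherwise, choose $i\in I$ with $\widehat f_{k,i}\ge1/(2|I|)$. Present $\phi_k=\mathbf e_i$ and $r_k=0$, and remove $i$ from $I$.

Either the first case occurs infinitely often and the error is infinite, or the error is at least $\frac12\sum_{l=2}^m1/l\ge\frac12\ln\frac{m+1}2$. In both cases a consistent fault has variation one.

*Upper bound.* Put $s=1/(8\ln(8m+4))$. Replace $\rho$ by the Gaussian law $\mathcal N(0,sI)$ conditioned on $Q$. It has mean zero, so (6) remains valid.

At time $k$, let $D(\phi,y)$ be the value that $D_k$ would take if the next data pair were $(\phi^\top,y)$. Consider the half-spaces

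$$\big\{\theta:\ \phi^\top\theta-y\le(2e/s)\,D(\phi,y)\big\},\qquad|\phi|\le1,\ y\in\mathbb R.\tag{21}$$

Take any $m+1$ of them, with normals $\phi^{(i)}$, and let

$$B=\big\{\eta:\ \|\eta\|_\infty\le\tfrac12,\ |\eta^\top\phi^{(i)}|\le\tfrac12\text{ for all }i\big\}.$$

Gaussian tail bounds give $\mathbb P[B]\ge1-2(2m+1)e^{-1/(8s)}=\frac12$. For $\eta\in B$, the point $\eta+s\phi^{(i)}$ lies in $Q$, and its density is at least $1/e$ times the density at $\eta$. Integrating (14), with $j=k$, over $B$ shows that $\mathbb E[Z_k\mid B]$ lies in all $m+1$ half-spaces.

This point also lies in the closed convex hull of $Z_k([-\frac12,\frac12]^m)$. That set is compact, because $h_k$ is locally Lipschitz on $Q$. Helly's theorem states that a family of compact convex sets in $\mathbb R^m$ has a common point if every $m+1$ of them do. Applied to the intersections of (21) with this hull, it yields a common point $\widehat f_k$.

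Since $D(-\phi,-y)=D(\phi,y)$, we get $|r_k-\phi_k^\top\widehat f_k|\le(2e/s)D_k$. Now use (6) and $16e<44$.

(d) Take $\phi_k=(1,0)^\top/\sqrt2$ for $k<n$ and $\phi_n=(1,1)^\top/\sqrt2$. The two faults $f_k=\pm(0,k/n)^\top$ give identical residuals before time $n$. One of them therefore causes an error of at least $1/\sqrt2$ at time $n$. The increments have $\ell_p$-norm $n^{1/p-1}$, which tends to zero. ∎

## 5. Case Study: Steering Actuator Faults

In the vehicle example of [1], a steering input $u_k$ produces the angle $u_k+g_k$, where $g_k=f_{{\rm a},k}+f_{{\rm m},k}u_k$. We draw three analytical consequences for the direct channel, in which $g_k$ is reconstructed, with error $\nu_k$, before the next input is chosen.

### 5.1. Compensation

Let $\mathcal F=\{|f_{\rm a}|\le\bar a,\ 1+f_{\rm m}\ge\alpha\}$, where $0<\alpha\le1$. Let $u_k^*$ be the angle requested by any lane-keeping controller, saturated so that $|u_k^*|\le\bar u$. Apply the median of the certainty-equivalent inputs:

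$$u_k=\operatorname{med}\frac{u_k^*-Z_{k,\rm a}}{1+Z_{k,\rm m}}.$$

Record $\phi_k=(1,u_k)^\top/n_k$ and $r_k=(g_k+\nu_k)/n_k$, where $n_k=\sqrt{1+u_k^2}$.

**Corollary 5.1.** *For all faults in $\mathcal F$ and all such requests,*

$$\sum_{k<N}|u_k+g_k-u_k^*|\le15\sqrt{1+\frac{(\bar a+\bar u)^2}{\alpha^2}}\ \Big(\mathrm{TV}_N(f)+\sum_{k<N}|\nu_k|\Big).$$

*Proof.* Since $1+Z_{k,\rm m}>0$, the definition of $u_k$ makes $(u_k^*-u_k)/n_k$ a median of $\phi_k^\top Z_k$. Also $|u_k|\le(\bar a+\bar u)/\alpha$. Apply Theorem 3.3, multiply by the resulting upper bound on $n_k$, and remove $\nu_k$ by the triangle inequality. ∎

The bound remains valid on a straight road, where the request is constant.

### 5.2. Estimation of the individual faults

When excitation is present, the same regression separates the faults. Consider (4) with $\phi_k=(1,e_k)^\top/\sqrt2$ and $|e_k|\le1$. Let $\widehat f_k$ be the coordinatewise median of $Z_k$, and let $V_n(k)$ be the standard deviation of $e_{k-n},\dots,e_{k-1}$.

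**Corollary 5.2.** *Simultaneously for all horizons $n\ge2$,*

$$\sum_{n\le k<N}V_n(k)\,\|f_k-\widehat f_k\|_\infty\le58\,n\Big(\mathrm{TV}_N(f)+\sum_{k<N}|\nu_k|\Big).$$

*Proof.* Suppose $V=V_n(k)>0$. Choose times $i,j$ at which $e$ is largest and smallest in the window, so that $e_i-e_j\ge2V$. Each coordinate vector then equals $c_i\phi_i+c_j\phi_j$ with $|c_i|,|c_j|\le1/(\sqrt2V)$. Using (9) with weights $\frac12$, and then (4), we obtain

$$V\|f_k-\widehat f_k\|_\infty\le\sum_{t=k-n}^{k-1}\Big(56D_t+\sqrt2\,\|f_{t+1}-f_t\|_1+\sqrt2\,|\nu_t|\Big).$$

Sum over $k$ and apply (6). ∎

This recovers the inverse dependence on excitation found in [1], in cumulative form and without choosing a horizon.

### 5.3. Faults of unknown shape

Because (10) does not depend on $m$, the fault nonlinearity need not be known. Let $r_k=G_k(e_k)$ with $e_k\in[0,1]$. Each $G_k$ is an unknown absolutely continuous function whose derivative has bounded variation, and $G_{-1}=0$. Dead zones and saturations are examples. Put

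$$\|G\|_*=|G(0)|+|G(1)-G(0)|+\operatorname{Var}(G').$$

**Corollary 5.3.** *For every $N$ there is a causal filter such that, for all such $e_k$ and $G_k$,*

$$\sum_{k<N}|r_k-\widehat r_k|\le29\sum_{k<N}\|G_k-G_{k-1}\|_*.$$

*Proof.* Choose $J$ with $2^J\ge4N$. Let $\Lambda_{l,i}$ be the hat function of height one on the $i$-th dyadic interval of length $2^{-l}$. Use the regressors

$$\tfrac12,\qquad \tfrac e2,\qquad 2^{-l/2-1}\Lambda_{l,i}(e)\quad(0\le l<J).$$

At most one hat per level is nonzero at any point, so the regressor vector has norm at most one.

Consider the piecewise linear interpolant of $G$ on the grid of mesh $2^{-J}$. The coefficient of $\Lambda_{l,i}$ in it is the midpoint value of $G$ minus the average of the endpoint values. The absolute values of these coefficients on level $l$ sum to at most $2^{-l}\operatorname{Var}(G')/4$. In the scaled regressors, the coefficient vector is therefore linear in $G$ and has $\ell_1$-norm at most $2\|G\|_*$.

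The interpolation error is at most $2^{-J}\|G\|_*/4\le\|G\|_*/(16N)$. Each $\|G_k\|_*$ with $k<N$ is at most $\sum_{i<N}\|G_i-G_{i-1}\|_*$. Theorem 3.3 now gives the constant $28+14/16<29$. ∎

## 6. Conclusion and Future Directions

Excitation is needed to tell inseparable faults apart, but not to predict their joint effect. With normalized regressors, the cumulative prediction error can be kept proportional to the sum of the variations of the faults, with a constant independent of their number. This holds through every channel with full column rank on the unit circle. It extends to closed loop under Assumption 3.5, with a drift restriction when the regressors grow linearly.

Three questions remain open here. The first is whether a filter with fixed memory can achieve (10). The second is the exact value of the optimal gain, which lies between $1$ and $14$. The third is whether Theorem 3.6 has a computationally efficient version for output feedback, with constants that do not grow exponentially in $\ell$.
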